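# Compensation of Mode-Dependent Input Delays in Three Classes of Linear Systems with State-Dependent Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-input linear systems that switch among conic regions of the state space, where each mode has its own, arbitrarily long, input delay. One input value may then act several times or never, so predictor feedback cannot in general reproduce a nominal law. Our design groups short pulses so that all their effects but one cancel. For two classes of plants we obtain a delay-free condition that is necessary and sufficient for robust exponential stabilizability, with sliding and non-unique solutions allowed. The first class has a common input direction lying off its algebraic switching surfaces, and any delays. The second has two half-space modes, input vectors transversal to the switching hyperplane, and any two unequal delays. For polyhedral regions and general input vectors, the condition is sufficient for almost all delays, under controllability, transversality and well-posedness assumptions. An open set of planar plants is robustly stabilizable if and only if its two delays differ.

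## I. Introduction

When a system changes mode, it often changes actuator as well. A vehicle switches between throttle and brake according to its state, and the two devices have different dead times. A network protocol may select, according to the state, among routes with different latencies. In such systems the input delay is a discontinuous function of the state. After a switch to a longer delay the plant returns to older input values, and after a switch to a shorter one it skips some of them.

The closest earlier work is that of Katsanikakis, Bekiaris-Liberis and Bresch-Pietri [1]. They construct an exact predictor for state-dependent switching when all modes share one delay. They prove nominal exponential stability, assuming that solutions are unique and free of sliding and Zeno behavior for every input. Time-dependent switching with one delay is treated in [2]. Predictor designs for state-dependent delays need the delay rate to stay below one. This makes the results regional [3], unless the model enforces the bound [4]. The design in [5] admits jumps of a time-dependent delay that are sufficiently rare on average, and [6] treats exogenously switched delays in discrete time. We know of no result that compensates long mode-dependent delays under state-dependent switching. The obstacle is that, if mode $i$ is active at time $s+D_i$ and mode $j$ at time $s+D_j$, a nominal law prescribes two values for the single number $U(s)$.

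This paper shows that the obstacle can be removed by using the switching itself. A group of pulses moves the state briefly across switching surfaces, so that unwanted copies of an input are ignored, and then moves it back. For the three classes in Assumption II.1, delay-free maneuvers can be executed in this way. We obtain global exponential stability that survives small errors in the delays, measurements, dynamics and switching rule. In the first two classes our condition is also necessary, and the supremum of achievable decay rates is the same for all admissible delays. The results are qualitative: the pulses may be large, and we do not estimate the robustness margin.

Several ingredients are borrowed. Feedback is built from open-loop controllability in the spirit of [7], with sampled prediction as in [8] and waiting phases as in [9]. Pulses are analyzed in a fast time as in [10], and the switching function serves as a virtual input as in [11]. Robustness follows from standard compactness arguments [12], [13]. The main new ingredient is the cancellation in Lemma III.5.

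Section II states the problem and describes the controller. Section III contains the main result and its proof. Section IV gives three examples, and Section V concludes.

## II. Problem Formulation and Control Design

### A. Switched Linear Systems With Mode-Dependent Input Delays

Consider

$$\dot X(t)=A_{\sigma(X(t))}X(t)+B_{\sigma(X(t))}\,U\big(t-D_{\sigma(X(t))}\big), \tag{1}$$

with $X\in\mathbb R^n$, $U\in\mathbb R$ and $D_1,\dots,D_p>0$, $p\ge2$. Here $\sigma=i$ on $\Omega_i$, and the $\Omega_i$ are nonempty cones, not necessarily convex, that partition $\mathbb R^n$. Write $\Omega_i^\circ$ for the interior, and set

$$\Sigma=\bigcup_i\partial\Omega_i,\quad \mathcal D=\{D_1,\dots,D_p\},\quad \bar D=1+\max_iD_i,$$

and $M_A=\max_i|A_i|$, $M_B=\max_i|B_i|$. A connected set that misses $\Sigma$ lies in a single $\Omega_i^\circ$. "At isolated times" means finitely often on bounded intervals.

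For $0\le\varepsilon<\min\{1/2,D_1,\dots,D_p\}$, an *$\varepsilon$-solution* is an absolutely continuous $X$ that satisfies, almost everywhere,

$$\dot X(t)=\sum_i\lambda_i(t)\big[A_iX(t)+B_iU(t-D_i-\delta_i)\big]+d(t). \tag{2}$$

The $\delta_i$ are constants with $|\delta_i|\le\varepsilon$, and $|d|\le\varepsilon|X|$. The weights $\lambda_i\ge0$ are measurable and sum to one, and $\lambda_i=0$ when $\operatorname{dist}(X,\Omega_i)>\varepsilon|X|$. This covers small hysteresis and chattering.

A *solution* is a $0$-solution, that is, a Krasovskii solution of (1). Carathéodory and Filippov solutions are included. For locally integrable inputs, solutions exist and can be continued for all time [12].

A *controller* is any rule that produces a locally square integrable $U$, with $U|_{[0,t]}$ determined by the initial input $U_0\in L^2[-\bar D,0]$ and a measurement $Y|_{[0,t]}$. The plant is *robustly stabilizable with rate* $\xi>0$ if there are a controller and $\varepsilon,\rho>0$ such that

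$$|X(t)|+\|U\|_{L^2[t-\bar D,t]}\le\rho\big(|X(0)|+\|U_0\|_{L^2}\big)e^{-\xi t} \tag{3}$$

for every closed-loop $\varepsilon$-solution, on any interval $[0,T]$, whenever $|Y-X|\le\varepsilon|X|$.

**Assumption II.1.** The plant belongs to one of the following classes.

- *Class 1.* $B_i=\beta_iB$ with $\beta_i>0$, and $\Sigma$ lies in the zero set of a homogeneous polynomial $q$ with $q(B)\ne0$.
- *Class 2.* $p=2$, $\Omega_1^\circ=\{c^Tx>0\}$, $\Omega_2^\circ=\{c^Tx<0\}$, and $c^TB_1\ne0$, $c^TB_2\ne0$.
- *Class 3.* $\Sigma$ lies in finitely many distinct hyperplanes $H_k$ through the origin, none of which contains any $B_i$. For each $i$, the pair $(A_i,B_i)$ is controllable, $\Omega_i$ lies in the closure of $\Omega_i^\circ$, and $\Omega_i^\circ$ contains no line parallel to $B_i$. For $U=0$, solutions are unique forward and backward in time, and nonzero solutions meet
$$N=\bigcup_kH_k\ \cup\bigcup_{i,\;k\ne l}\big((H_k\cap H_l)+\mathbb RB_i\big)$$
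only at isolated times.

In Classes 1 and 2 we put $N=\Sigma$. In Class 1 all delays are *admissible*. In Classes 2 and 3 the delays are *admissible* if the $p(p-1)$ differences $D_i-D_j$, $i\ne j$, are distinct. This holds for almost all delays, and for $p=2$ it means $D_1\ne D_2$.

In Classes 2 and 3, a point of $\Sigma$ is *regular* if it lies on only one switching hyperplane. Near such a point, $\Sigma$ coincides with that hyperplane and separates exactly two regions.

Our criterion concerns the delay-free plant with impulsive inputs. An *arc* is a solution of $\dot x=A_ix+B_iu$, $u\in L^1$, that stays in $\Omega_i^\circ$ on a compact time interval. A *jump* is an instantaneous move from $x\notin\Sigma$ to $x'\notin\Sigma$ of the following kind.

- In Class 1, $x'-x\in\mathbb RB$.
- In Class 2, $z(x')-z(x)=\mu(b_2-b_1)$ for some $\mu\ge0$, where
$$b_i=B_i/(c^TB_i),\qquad z(x)=x-b_{\sigma(x)}c^Tx. \tag{4}$$
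- In Class 3, the move follows a segment parallel to $B_i$ in $\Omega_i^\circ$. It may then cross $\Sigma$ at a regular point and continue along a segment parallel to $B_l$ in the adjacent $\Omega_l^\circ$.

A *path* is a finite concatenation of arcs and jumps.

**Assumption II.2.** For every $x\notin\Sigma$ and $\eta>0$, some path leads from $x$ to a point of norm less than $\eta$.

**Remark II.3.** Assumption II.2 does not involve the delays, and Proposition III.2 derives it from a nominal feedback. Classes 1 and 2 put no restriction on the $A_i$. Class 1 contains the rule $\sigma=\arg\max_i x^TP_ix$ used in [1], with any number of modes, when $B_i=\beta_iB$, $\beta_i>0$, and the numbers $B^TP_iB$ are distinct. Class 3 has a well-posedness requirement, as [1] does. Ours uses a stronger notion of uniqueness, but concerns only the zero input.

### B. Predictor-Based Control Design

The controller works in cycles. Each cycle first makes the future predictable and then executes a path.

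*Start-up.* In Class 1, number the modes so that $B\in\Omega_1^\circ$. In Class 2, number the modes and choose the signs of $c$ and $U$ so that $D_1<D_2$ and $c^TB_1>0$. This does not change the jumps. We call Class 2 with $c^TB_2<0$ the *reversing case*. Put $\hat B_i=B_i$, except that $\hat B_2=-B_2$ in the reversing case.

There is a convex, positively homogeneous function $V$ with

$$V(\hat B_i)\le-1\ \text{ for all } i,\qquad \{V\le0\}\subset\Omega_1^\circ\cup\{0\}. \tag{5}$$

In Class 1 take a large multiple of $|x|-(1+\kappa)B^Tx/|B|$, with $\kappa>0$ small. In Class 2 take $|x|-\kappa c^Tx$, with $\kappa$ large. Let $\ell$ be a Lipschitz constant of $V$, and let $\mathcal C=\{V<0\}$.

Let $\Phi_a$ be the flow of $\dot x=\hat B_{\sigma(x)}$. Its orbits are lines or once-broken lines, traversed at positive speed, and each meets $\Sigma$ finitely often. In Class 1 this is because the polynomial $s\mapsto q(x+sB)$ has leading coefficient $q(B)$. By (5),

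$$V(\Phi_a(x))\le\ell|x|-a,\qquad a\ge0. \tag{6}$$

The start-up input is $U_{\rm s}(t)=Re^{\omega t}$ on $[0,\bar D)$, with $R$ and $\omega$ large. In the reversing case we change it to $-R$ on $[0,D_2-D_1)$. Set $T_0=\bar D+D_1$. We will show that $X(T_0)$ then equals the linear predictor

$$P=e^{A_1D_1}X(\bar D)+\int_{\bar D-D_1}^{\bar D}e^{A_1(\bar D-\theta)}B_1U_{\rm s}(\theta)\,d\theta. \tag{7}$$

In Class 3 we take $U_{\rm s}=0$, and $P=X(T_0)$ is the implicit predictor of [1] with zero input.

*Pulse groups.* A *word* $w$ is a finite family of step functions $w_s:[0,1]\to\mathbb R$. Its indices $s$ are transmission times, called *slots*, and $w_s=0$ for all other $s$. The word is transmitted with a small width $\tau$ as

$$U(s+\tau\theta)=w_s(\theta)/\tau,\qquad 0\le\theta<1. \tag{8}$$

*Feedback law.* The proof supplies finitely many points $x_j$, radii $\varepsilon_j$ and times $T_j$, with inputs $U_j$ composed of words. The controller sends zero for a time $\bar D$ and then repeats the following cycle, written in its own time:

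$$U(t)=\begin{cases}rU_{\rm s}(t),&0\le t<\bar D,\\ rU_j(t),&\bar D\le t<T_j.\end{cases} \tag{9}$$

Here $r=2|Y(0)|$, and $j$ is the first index with $|Y(\bar D)-rx_j|<2r\varepsilon_j$. If there is no such index, the controller sends zero for a time $\bar D$ and starts a new cycle.

## III. Stability Analysis

**Theorem III.1.** *Let Assumption II.1 hold.*

1. *Under Assumption II.2, the plant is robustly stabilizable for all admissible delays, by a controller of the form (9).*
2. *Let the plant be in Class 1 or 2. Suppose it is robustly stabilizable with rate $\xi$ for one choice of delays, admissible or not. Then Assumption II.2 holds, and for all admissible delays the plant is robustly stabilizable with every rate in $(0,\xi)$.*

**Proposition III.2.** *Assumption II.2 holds if there are gains $K_i$ for which the loop $\dot x=(A_\sigma+B_\sigma K_\sigma)x$ has one of the following properties.*

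*(a) In Class 1 or 2: its Krasovskii solutions are uniformly exponentially stable. A common quadratic Lyapunov function suffices.*

*(b) In Class 2 or 3: from every nonzero state it has a Carathéodory solution that tends to zero and meets the switching hyperplanes only at isolated times.*

We prove six lemmas first.

**Lemma III.3 (compactness).** *Let $X^k$ satisfy (2) on $[0,T]$ with tolerance $\varepsilon_k\to0$, with matrices $A_i^k\to A_i^\infty$ in place of $A_i$, and with inputs $u_i^k\to u_i$ in $L^1$ in place of $U(\cdot-D_i-\delta_i)$. If $X^k(0)$ is bounded, a subsequence converges uniformly to a solution of*
$$\dot X\in\operatorname{co}\{A_i^\infty X+B_iu_i:\ X\in\overline{\Omega}_i\}.$$

*Proof.* Gronwall's inequality bounds $X^k$, so the derivatives are uniformly integrable. Pass to a subsequence along which $X^k$ converges uniformly and the weights converge weakly-$*$ in $L^\infty$. The brackets in (2) converge in $L^1$, so we can pass to the limit in the integral form of (2). Where $X(t)\notin\overline\Omega_i$, the weight $\lambda_i^k(t)$ is eventually zero, so its limit vanishes there. ∎

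Delay errors are covered by this lemma, because translation is continuous in $L^1$.

**Lemma III.4 (perturbation of paths).**

*(a) Each jump extends to a local homeomorphism whose moves are all jumps. Keep these maps fixed. Then a path remains a path, with a nearby endpoint, under small changes of its initial point and jump times. The same holds if the input on each arc is replaced by a sufficiently fine train of jumps along $B_i$.*

*(b) In Classes 2 and 3, let $x(\cdot)$ be a Carathéodory trajectory of the delay-free plant on a compact interval, with endpoints off $\Sigma$. Suppose it meets $\Sigma$ finitely often, and only at regular points. Then paths from its initial point reach every neighborhood of its endpoint.*

*Proof.* (a) In Class 1, and for jumps within one region in Class 3, the map is a translation. Otherwise it is a translation in the coordinates $(z,c^Tx)$ given by (4) for the hyperplane and modes concerned. Arcs are compact subsets of the open sets $\Omega_i^\circ$ and depend continuously on their data. Finally, replace $u$ by impulses equal to its integrals over the cells of a fine partition. By variation of constants, the resulting motion is uniformly close to the arc.

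(b) Let $G$ be the set of points from which a path reaches a given open neighborhood of the endpoint. By (a), $G$ is open. We argue backward through the contacts with $\Sigma$.

Let $t_c$ be a contact time followed by mode $l$, and suppose $x(t)\in G$ for $t$ slightly larger than $t_c$. Fix such a time $t'$ close to $t_c$. Take $s$ small, with the sign for which $x(t_c)+sB_l\in\Omega_l^\circ$. By transversality,
$$x(t)+se^{A_l(t-t_c)}B_l,\qquad t_c\le t\le t',$$
is an arc, and it ends in $G$. Thus $x(t_c)+sB_l\in G$. As $t\uparrow t_c$, there are jumps from $x(t)$ to points converging to this one. Hence $x(t)\in G$ just before $t_c$, and therefore back to the preceding contact. ∎

We now describe the effect of a word as $\tau\to0$. A plant time $t$ is called a *site*. On $[t,t+\tau]$, in the fast time $\theta\in[0,1]$, the limiting dynamics are

$$\frac{dx}{d\theta}\in\operatorname{co}\{B_iw_{t-D_i}(\theta):\ x\in\overline\Omega_i\}. \tag{10}$$

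While its state is in $\Omega_i^\circ$, site $t$ *hears* only slot $t-D_i$. A word *takes* site $t$ from $x$ to $x'$ if every solution of (10) from $x$ ends at $x'$. Words can be concatenated by rescaling $\theta$. Using sums of sets, define

$$\Gamma=-\mathcal D+\mathcal D-\mathcal D+\mathcal D-\mathcal D,\qquad\Lambda=\Gamma+\mathcal D,\qquad L=3\bar D.$$

Both sets are finite and lie in $(-L,L)$, and $0\in\Lambda$. A word with slots in $t_0+\Gamma$ affects only the sites in $t_0+\Lambda$.

**Lemma III.5 (cancellation of repeated inputs).** *Let the delays be admissible. Assign any state $\zeta_t\notin N$ to each site $t\in t_0+\Lambda$, and let $\zeta_{t_0}\to x'$ be a jump. There is a word with slots in $t_0+\Gamma$ that takes site $t_0$ from $\zeta_{t_0}$ to $x'$, and every other site $t$ from $\zeta_t$ back to $\zeta_t$.*

*Proof for Class 1.* Write $x'=\Phi_a(\zeta_{t_0})$, and set
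$$F=t_0-D_1+\mathcal D,\quad S=F-\mathcal D,\quad F'=S+\mathcal D,\quad S'=F'-\mathcal D.$$
Then $t_0\in F\subset F'$ and $S\subset S'\subset t_0+\Gamma$. Choose $\Theta>|a|+\ell\max_{t\in F}|\zeta_t|$. Let $W$ be the constant word equal to $\Theta$ on $S$ and to a small $\kappa>0$ on $S'\setminus S$. Let $E$ be the constant $a$ on the single slot $t_0-D_1$. We use the concatenation $W,E,-W$.

Under $W$, every slot that a site of $F'$ can hear carries a positive value. Such a site moves along a line with speed bounded away from zero, and the speed is determined except at finitely many points. Its motion is therefore unique, and $-W$ retraces it. A site outside $F'$ can hear no slot of $S$. It moves by at most $\kappa M_B$ and stays in the interior of its region, so $-W$ retraces its motion too.

Only sites of $F$ can hear $E$. The word $W$ takes them to $\Phi_\Theta(\zeta_t)$, which lies in $\mathcal C\subset\Omega_1^\circ$ by (6). They then hear the distinct slots $t-D_1$, so $E$ moves site $t_0$ alone. It takes that site, within $\mathcal C$, to $\Phi_{\Theta+a}(\zeta_{t_0})$. Finally $-W$ takes it to $x'$ and restores all other sites.

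*Proof for Classes 2 and 3.* We construct two elementary moves, each of which restores all sites other than $t_0$.

*Step 1: a move within a region.* Let the present state of site $t_0$ and its target lie on a segment in $\Omega_i^\circ$ parallel to $B_i$. Suppose that the prolongation of this segment in a direction $\varsigma B_i$, $\varsigma=\pm1$, first meets $\Sigma$ at a regular point.

Put $s=t_0-D_i$, and call a site *driven* if it hears $s$ at present. A driven site is of the form $s+D_j$ and has its state in $\Omega_j^\circ$. Its half-line in the direction $\varsigma B_j$ either misses $\Sigma$ or first meets it at a regular point $y_j$. For site $t_0$ this was assumed, and for the others it follows from $\zeta_t\notin N$.

Whenever $y_j$ exists, write the state of the site as $y_j-\varsigma r_jB_j$ with $r_j>0$. Let $l(j)$ be the mode beyond $y_j$, and put
$$s_j=s+D_j-D_{l(j)}.$$
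Choose $\varsigma_j=\pm1$ so that $\varsigma_jB_{l(j)}$ and $\varsigma B_j$ cross the hyperplane in the same sense. By admissibility, the slots $s_j$ differ from each other and from $s$. Write the target as $y_i-\varsigma r'B_i$.

Take $\Theta$ larger than $r'$ and all $r_j$, and take $\kappa>0$ small. Define constant words by
$$W_s=\varsigma\Theta,\qquad W_{s_j}=\varsigma_j\kappa\Theta,\qquad E_{s_i}=\varsigma_i\kappa(r_i-r'),$$
and use the concatenation $W,E,-W,-E$.

Under $W$, a driven site for which $y_j$ exists crosses there and ends at
$$y_j+\varsigma_j\kappa(\Theta-r_j)B_{l(j)},$$
where it hears $s_j$. The crossing is unique in both time directions, because both velocities cross in the same sense. The other driven sites still hear $s$. Among the driven sites, $E$ therefore moves only $t_0$, and it replaces $r_i$ by $r'$ in the last expression. Then $-W$ takes $t_0$ to the target and restores the other driven sites. All driven sites now hear $s$, so they ignore $-E$.

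An undriven site moves by $O(\kappa)$ throughout. It stays in the interior of its region and hears one slot, whose total integral is zero. It is therefore restored.

*Step 2: a short crossing.* Put $s=t_0-D_i$ and $s'=t_0-D_l$. Let $E$ be a word on these two slots that takes site $t_0$ from a point of $\Omega_i^\circ$ to a point of $\Omega_l^\circ$. Precede it by the constant $-\int_0^1E_{s'}$ on $s'$, and follow it by the constant $-\int_0^1E_s$ on $s$. Site $t_0$ hears neither addition.

If the $L^1$ norm of $E$ is small enough, every other site stays in the interior of its region and receives total input zero. The threshold depends only on the states of those other sites.

*Step 3: assembling the jump.* A jump along one segment is covered by Step 1. Indeed, its line meets $\Sigma$, and does so only at regular points because $\zeta_{t_0}\notin N$.

For a jump through a regular point, approach that point by Step 1. Cross it by Step 2, with a constant word whose two velocities cross in the same sense. Then leave it by Step 1.

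It remains to produce $\mu>0$ in Class 2. Begin the word of Step 2 with a phase in which the two velocities are $-\kappa b_1$ and $\kappa b_2$. The site reaches the hyperplane and cannot leave it. The weights must then both equal $1/2$, so it slides with velocity $\kappa(b_2-b_1)/2$. End the word with a phase in which both velocities point to the far side. Such a crossing adds any sufficiently small nonnegative multiple of $b_2-b_1$ to $z$, whereas Step 1 preserves $z$. Finitely many crossings, of the right parity, give the required $\mu$. ∎

**Lemma III.6 (start-up).** *In Classes 1 and 2 with admissible delays, let $R$ and $\omega$ be sufficiently large. Let $U=0$ on $[-\bar D,0)$ and $U=U_{\rm s}$ on $[0,\bar D)$. Then every solution with $|X(0)|\le1$ lies in $\mathcal C$ on $[\bar D,T_0]$, whatever is sent after time $\bar D$. In particular, $X(T_0)$ is given by (7).*

*Proof.* Put $t_*=D_1$ and $\delta=1$. In the reversing case put instead $t_*=D_2$ and $\delta=\min\{1,D_2-D_1\}$. Let $t^*=\delta+\max_iD_i\le\bar D$.

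On $[t_*,t^*)$ we have $B_iU(t-D_i)=\hat B_iv_i$ with $v_i\ge0$, and all $v_i\ge R$ on $[t^*-\delta,t^*)$. With $v=\sum_i\lambda_iv_i$, sublinearity of $V$ and (5) give

$$\tfrac{d}{dt}|X|\le M_A|X|+M_Bv,\qquad \tfrac{d}{dt}V(X)\le\ell M_A|X|-v. \tag{11}$$

We first bound $X(t_*)$. Outside the reversing case, (11) also holds on $[0,t_*]$, where $v_1=0$. So $v=0$ there whenever $V(X)\le0$ and $X\ne0$. An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence $J=|X|+M_B\max\{V(X),0\}$ satisfies

$$\dot J\le(1+\ell M_B)M_AJ. \tag{12}$$

In the reversing case, on $[0,t_*]$ mode 2 receives no input and mode 1 is pushed only along $-B_1$. The same argument applies with $V(-X)$ in place of $V(X)$.

Let $t_1$ be the first time $t\ge t_*$ with $V(X(t))\le-1$. On $[t_*,\min\{t_1,t^*\})$ the function $J=|X|+M_B(V(X)+1)$ dominates $|X|$ and satisfies (12). Thus $|X|\le C$ up to time $\min\{t_1,t^*\}$, with $C$ independent of $R$ and $\omega$. If $t_1>t^*$, then (11) gives
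$$V(X(t^*))\le\ell C+\delta(\ell M_AC-R)<-1$$
for large $R$, a contradiction. So $t_1\le\bar D$.

On $[t_1,T_0)$, as long as $X\in\mathcal C$, we have $\dot X=A_1X+B_1u$ with $u=Re^{\omega(t-D_1)}\ge R$. Therefore
$$\frac{d}{dt}\frac{|X|}{u}\le(M_A-\omega)\frac{|X|}{u}+M_B,\qquad\text{so}\qquad\frac{|X|}{u}\le\max\Big\{\frac CR,\frac{M_B}{\omega-M_A}\Big\}.$$
For large $R$ and $\omega$ this gives $\frac d{dt}V(X)\le\ell M_A|X|-u\le0$. Hence $V(X)\le-1$ until $T_0$. ∎

In all three classes, let $Z$ be the set of values $X(\bar D)$ of solutions with $|X(0)|\le1$, zero initial input, and input $U_{\rm s}$. It is compact by Lemma III.3.

**Lemma III.7 (execution of a path).** *Let Assumption II.2 hold, with admissible delays. There is a constant $C_1$ with the following property. For every $x\in Z$ and $\eta>0$, the input $U_{\rm s}$ can be continued by a step function on an interval $[\bar D,T_x]$, vanishing on $[T_x-\bar D,T_x]$, so that every solution with $X(\bar D)=x$ satisfies $|X(T_x)|<C_1\eta$.*

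*In Classes 1 and 2, Assumption II.2 is used at one point of norm at most $C_2$, and $T_x$ exceeds the duration of the chosen path by at most $C_2$. The constant $C_2$ is independent of $x$ and $\eta$.*

*Proof.* We construct a reference $\chi$ on an interval $[T_0,T]$ with $\chi(T_0)=P$. It consists of unforced motions and jumps at times $t_k$, and the sets $t_k+\Lambda$ are pairwise disjoint. In this proof, "sites" are the elements of these sets. We arrange that $T_0$ and $T$ are not sites.

*Step 1: the reference in Classes 1 and 2.* A path can be held in $\mathcal C$ for any length of time. From $y\in\mathcal C$, jump to $y+|y|B_1$, where $V\le-|y|$. Then move with zero input for a fixed time $h$ satisfying $\ell(1+M_B)(e^{M_Ah}-1)<1$, and repeat. Over a time $2L$, the states and the sum of the jump amplitudes are bounded by a constant times the initial norm.

Starting from $P$, concatenate:

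1. a holding phase of length $2L$;
2. a path to a point $y$ with $|y|<\eta$;
3. the jump to $\Phi_{2\ell|y|}(y)$, which lies in $\mathcal C$ by (6), since $0\in\Sigma$ forces $y\ne0$;
4. a second holding phase of length $2L$.

By Lemma III.4(a), replace the inputs by jumps and perturb the jump times so that the disjointness requirements hold. The reference remains in $\mathcal C$ during its first and last $L+\bar D$ time units, and its jumps there have the form $y\mapsto y+aB_1$ with $a>0$. In the last stretch, the states and the sum of these amplitudes are at most $C\eta$, with $C$ independent of $x$ and $\eta$.

If $T_0+L\le t_k\le T-L$, let $w^k$ be the word of Lemma III.5 for the states $\zeta_t=\chi(t^-)$. For any other jump, let $w^k$ be the constant $a$ on the single slot $t_k-D_1$. All sites of $[T_0,T]$ that could hear this slot have their state in $\mathcal C$, so only $t_k$ hears it.

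*Step 2: the reference in Class 3.* If $x=0$, send zero. Otherwise follow the unforced solution up to a time $t'>T_0+L+1$ at which it lies off $N$, say in mode $i$. Continue with a path to a point of norm less than $\eta$, whose arcs have zero input and whose jumps occur after $t'$. End with unforced motion for a time $L+1$.

Insert $n$ further jumps along $B_i$, initially of amplitude zero, at times $t_1,\dots,t_n$ just before $t'$. Choose all jump times so that:

- the disjointness requirements hold;
- the initial unforced motion is off $N$ at all sites up to $t'$;
- the vectors $e^{A_i(t'-t_k)}B_i$, $1\le k\le n$, are independent.

Each condition holds on an open dense set of times. For the last one this follows from controllability and analyticity.

As the $n$ amplitudes vary near zero, $\chi(t')$ covers an open set. For each later site $t$, the state $\chi(t^-)$ is a local homeomorphism of $\chi(t')$. This is because jumps are local homeomorphisms, and the unforced flow is a homeomorphism by uniqueness and Lemma III.3. Since $N$ is closed and nowhere dense, there are small amplitudes for which $\chi(t^-)\notin N$ at every site. Take all words $w^k$ from Lemma III.5. Again $|\chi(T)|\le C\eta$.

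*Step 3: transmission.* Send all the words by (8). Every slot is later than $\bar D$. We have $X(T_0)=P$, by Lemma III.6 in Classes 1 and 2, and because no site precedes $T_0$ in Class 3.

For small $\tau$ the windows $[t,t+\tau]$ at different sites are disjoint. The window at $t\in t_k+\Lambda$ receives pulses of $w^k$ only. In this window $X(t+\tau\theta)$ obeys (10), perturbed by the drifts $\tau A_iX$ and possibly by an $O(\tau)$ term from $U_{\rm s}$. For every site $t$ in $[T_0,T]$, all solutions of (10) from $\chi(t^-)$ end at $\chi(t^+)$. So Lemma III.3 shows that $X(t)\to\chi(t^-)$ implies $X(t+\tau)\to\chi(t^+)$ as $\tau\to0$.

Between windows the only possible input is a delayed copy of $U_{\rm s}$. It occurs before time $2\bar D$, while $\chi\in\mathcal C$, and never in mode 1. Hence $\chi$ is the unique solution between consecutive sites, and solutions starting near it stay near it. Induction over the finitely many sites gives $X(T)\to\chi(T)$, uniformly over all solutions.

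Fix a small $\tau$ for which $|X(T)|<2C\eta$. All pulses are sent before $T$. Only the single-slot pulses of the last holding phase can act after $T$, and their total $L^1$ norm is at most $C\eta$. With $T_x=T+\bar D$, Gronwall's inequality gives
$$|X(T_x)|<e^{M_A\bar D}(2+pM_B)C\eta.$$
The last assertion of the lemma follows from Step 1 and the boundedness of $Z$. ∎

**Lemma III.8 (necessity).** *In Class 1 or 2, suppose some controller achieves (3) for some delays. Then from every $x\notin\Sigma$ with $|x|\ge\eta$ there is a path to a point of norm less than $\eta$, of duration at most $\xi^{-1}\ln(3\rho|x|/\eta)$.*

*Proof.* Choose $a>0$ with $aM_B\max\{1,M_A\}\le\varepsilon\eta/3$. There is $h>0$ such that every $y$ with $|y|\le\rho|x|$ admits a pair $(i,s)$, $|s|\le a$, for which the closed ball of radius $h$ about $y+sB_i$ lies in $\Omega_i^\circ$. In Class 1 this holds because
$$y\mapsto\max\{\operatorname{dist}(y+sB,\Sigma):\ |s|\le a\min_i\beta_i\}$$
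is continuous and positive. In Class 2 it follows from transversality, and we also require $y\in\overline\Omega_i$.

Run the controller from $X(0)=x$ with $U_0=0$, $Y=X$ and exact delays. Choose a pair $(i,s)$ for the current state. Keep $\lambda_i=1$ and $d=sA_iB_i$ until the state has moved a distance $h$, and then choose again. Stop when $|X|=\eta/3$.

The delays are positive, so the construction proceeds by steps, on each of which the inputs are known integrable functions. The trajectory thus has finite length on bounded intervals, and the updates do not accumulate. By the choice of $a$, it is an $\varepsilon$-solution. By (3), it stays in $|X|\le\rho|x|$ and stops within the stated time.

Between updates, $\tilde X=X+sB_i$ lies in $\Omega_i^\circ$ and satisfies $\dot{\tilde X}=A_i\tilde X+B_iU(t-D_i)$, so it is an arc. In Class 1 each update moves $\tilde X$ along $B$. In Class 2, an update from mode $i$ to mode $j$ changes $z(\tilde X)$ by $(b_i-b_j)c^TX$. Since $X\in\overline\Omega_j$, this equals either $0$ or $|c^TX|(b_2-b_1)$. Every update is therefore a jump, and so is the initial move from $x$ to $\tilde X(0)$. The final norm is at most $2\eta/3$. ∎

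*Proof of Theorem III.1.* For the first statement, fix $\eta$ with $\gamma=3C_1\eta<1$. By Lemmas III.3 and III.7, each $x\in Z$ has an $\varepsilon_x>0$ with the following property. Under the input constructed for $x$, all $\varepsilon_x$-solutions with $|X(\bar D)-x|<3\varepsilon_x$ satisfy $|X(T_x)|<C_1\eta$.

Cover $Z$ by finitely many of the open balls with center $x$ and radius $\varepsilon_x$. Their centers, radii, inputs and times are the data $x_j,\varepsilon_j,U_j,T_j$ of (9).

Choose $\varepsilon\le\min_j\varepsilon_j$ so small that two further properties hold for $\varepsilon$-solutions from the unit ball under $U_{\rm s}$. First, $X(\bar D)$ lies in the union of these balls, which Lemma III.3 permits. Second, $\varepsilon|X(\bar D)|<\min_j\varepsilon_j$.

Each cycle begins after a time $\bar D$ of zero input, and $|X(0)|\le r\le3|X(0)|$. If $r=0$, the state stays at zero. Otherwise $X/r$ is an $\varepsilon$-solution from the unit ball, because the regions are cones. The index $j$ in (9) therefore exists, and $|X(\bar D)/r-x_j|<3\varepsilon_j$. It follows that
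$$|X(T_j)|\le\gamma|X(0)|.$$

There are finitely many inputs $U_j$, all bounded. So during a cycle the left side of (3) is at most a constant times the norm of the state at its start. During the initial wait, Gronwall's inequality bounds it by a constant times $|X(0)|+\|U_0\|_{L^2}$. This proves (3) with rate

$$\ln(1/\gamma)\big/\max_jT_j. \tag{13}$$

For the second statement, Lemma III.8 gives Assumption II.2. Use its paths in Lemma III.7, for any admissible delays. Then $\max_jT_j\le\xi^{-1}\ln(1/\eta)+O(1)$ as $\eta\to0$. Since $\gamma=3C_1\eta$, the rate (13) exceeds any given number below $\xi$ when $\eta$ is small. ∎

*Proof of Proposition III.2.* Put $F_i=A_i+B_iK_i$.

(a) Choose $T$ so that all nominal solutions satisfy $|x(T)|\le|x(0)|/4$. By Lemma III.3 and homogeneity, for small $\varepsilon$ all $\varepsilon$-solutions of the nominal loop satisfy $|x(T)|\le|x(0)|/2$. They therefore decay exponentially. The proof of Lemma III.8 now applies, with $K_iX$ in place of $U(t-D_i)$.

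(b) In Class 2 every point of $\Sigma$ is regular, so Lemma III.4(b) applies directly. In Class 3, controllability shows that short arcs from any $x\notin\Sigma$ reach an open set. It thus suffices to show that, for almost every initial state, the given nominal solution avoids $E_0=\bigcup_{k\ne l}(H_k\cap H_l)$.

Let $E\subset\bigcup_kH_k$ have zero $(n-1)$-dimensional measure. Then $E^{(i)}=\bigcup_{t\in\mathbb R}e^{F_it}E$ has zero volume and is invariant under $e^{F_it}$. If $H_k$ is not $F_i$-invariant, this flow is transversal to $H_k$ almost everywhere. Fubini's theorem then shows that $E^{(i)}\cap H_k$ has zero $(n-1)$-dimensional measure. Starting from $E_0$, let $E_{m+1}$ be the union of these intersections for $E=E_m$.

Trace a nominal solution that reaches $E_0$ backward through its finitely many contacts with the hyperplanes. It leaves the hyperplane after each contact, so that hyperplane is not invariant for the mode that follows. The contact points therefore lie in $E_1,E_2,\dots$, and the initial state lies in the null set $\bigcup_{m,i}E_m^{(i)}$. ∎

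## IV. Examples

### A. The Two-Mode Plant of [1]

The plant simulated in [1] has

$$A_1=\begin{bmatrix}2.5&-1\\1.5&1.3\end{bmatrix},\quad A_2=\begin{bmatrix}0.1&-3\\1.7&0.17\end{bmatrix},\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},$$

and $\Omega_1=\{1.1643x_1^2-3.37x_1x_2-0.6316x_2^2>0\}$. The set $\Sigma$ consists of two lines, both transversal to $B_1$ and $B_2$. Both modes are controllable.

For zero input, $x_1\dot x_2-x_2\dot x_1$ equals $1.5x_1^2-1.2x_1x_2+x_2^2$ in mode 1 and $1.7x_1^2+0.07x_1x_2+3x_2^2$ in mode 2. Both forms are positive definite. Nonzero unforced solutions therefore rotate and cross every line through the origin transversally, so the plant is in Class 3.

Each such solution reaches the positive $x_1$-axis, which lies in $\Omega_1^\circ$. From there a jump along $-B_1$ ends arbitrarily near the origin. Lemma III.4 then gives Assumption II.2. The plant is thus robustly stabilizable for all $D_1\ne D_2$.

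### B. Unequal Delays Can Be Necessary

**Proposition IV.1.** *Let $c=(0,1)^T$. Every Class 2 plant with matrices sufficiently close to*
$$A_1=A_2=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad B_1=-B_2=\begin{bmatrix}0\\1\end{bmatrix}$$
*is robustly stabilizable if and only if $D_1\ne D_2$.*

*Proof.* For the displayed matrices, choose $K_1$ with $A_1+B_1K_1$ Hurwitz, and put $K_2=-K_1$. The two closed-loop matrices coincide, so all nearby loops have a common quadratic Lyapunov function. Proposition III.2(a) and Theorem III.1 settle the case $D_1\ne D_2$.

Now let $D_1=D_2=D$. Replacing $X$ by $-X$ exchanges the modes and reverses the sign of $\det[B_1\ B_2]$, so we may assume this determinant is nonnegative. After a small shear $x_1\mapsto x_1-\kappa x_2$, we have
$$B_1=(0,\beta_1)^T,\qquad B_2=-(\nu,\beta_2)^T,\qquad \beta_1,\beta_2>0,\quad\nu\ge0,$$
and all entries of the $A_i$ remain positive.

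Fix any controller and any $\varepsilon>0$, and write $u=U(t-D)$. In (2) take $d=0$, exact delays, $\lambda_1=1-\lambda_2$, and
$$\lambda_2=\begin{cases}\min\{1,\max\{0,1-X_2/\varepsilon\}\},&u<0,\\0,&u\ge0.\end{cases}$$
The resulting equation is locally Lipschitz in $X$, with integrable constants, and is solved by steps. The input contributes a nonnegative term to $\dot X_1$ at all times, and to $\dot X_2$ whenever $X_2\le0$. Hence the set $\{X_1\ge1,\ X_2\ge0\}$ is invariant. In this set, $\lambda_2>0$ implies $X_2<\varepsilon\le\varepsilon|X|$. We have thus obtained an $\varepsilon$-solution that does not tend to zero. ∎

### C. Transversality Cannot Be Dropped

Let $X=(x,y)\in\mathbb C^2$, with real input and
$$\dot x=(-1+\mathrm i\pi)x,\qquad\dot y=\mathrm i\pi y+U(t-D_\sigma).$$
Let $\sigma=1$ for $\operatorname{Im}x>0$ and $\sigma=2$ otherwise. Both modes share one stabilizable pair $(A,B)$, so the classical predictor handles any common delay. However, $B$ is parallel to the switching hyperplane.

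Take $D_2=D_1+1$ and $x(0)=1$. Mode 1 is active on $(2k,2k+1)$ and mode 2 on $(2k+1,2k+2)$. For every input,
$$y(2k+2)-y(2k)=\int_{2k}^{2k+1}\big(e^{-\mathrm i\pi t}+e^{-\mathrm i\pi(t+1)}\big)U(t-D_1)\,dt=0.$$
No controller stabilizes this plant.

## V. Conclusions and Future Work

We have shown that arbitrarily long mode-dependent input delays can be compensated, globally and robustly, in three classes of linear systems with conic switching regions. In Class 1 for all delays, and in Class 2 for unequal delays, one delay-free condition is necessary and sufficient. In Class 3 it is sufficient for almost all delays. The examples show that transversality cannot be dropped, and that equal delays can be strictly harder than unequal ones.

It remains to find a necessary and sufficient condition for general input vectors when solutions slide on intersections of switching surfaces. Non-conic regions are also not covered. For implementation, the main open question is how the robustness margin and the pulse amplitudes must scale with the delays.
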